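# The Optimal Scaling Exponent of Queue-Based Release Rules in the Two-Group Lingering Model Is 2 − 1/R

Claude

*Autonomous unpublished manuscript*

## Abstract

Simatos, Bouman and Borst studied two groups of $R\ge2$ queues that share a channel, which changes hands only when all active queues release it in the same slot. They proved that releasing only when empty makes the mean backlog grow as $(1-\rho)^{-2}$ when the load $\rho$ tends to 1.

We show that the best exponent over all release functions is exactly $2-1/R$. We assume that releases by nonempty queues have positive mean cost and that arrivals are nondegenerate with bounded variance. The upper bounds also assume exponential moments. The lower bound allows each queue its own rule, knowledge of the load and a bounded memory. A threshold function tuned to the load matches it up to a constant factor.

We also construct one release function, independent of the load, that matches the lower bound up to a polylogarithmic factor. Such a function cannot be non-increasing: for those, the exponent of the time-average backlog is at least $(1+\sqrt5)/2$ when $R=2$, and at least 2 when $R\ge3$.

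## 1. Introduction

Queue-based random access can match the stability region of the MaxWeight algorithm [12] without solving a global optimization problem [10]. Its delay performance is less satisfactory. A node that offers the medium to others loses some capacity, and in heavy traffic there is little capacity to lose. Bouman, Borst and van Leeuwaarden [1] turned this observation into lower bounds, which show that slowly decaying back-off probabilities produce very long queues.

Making back-offs rare creates another problem. Simatos, Bouman and Borst [11] considered two groups of $R$ queues, in which an active queue of length $a$ advertizes a release with probability $\psi(a)=(1+a)^{-\beta}$. For large $\beta$, queues that have emptied wait for the slowest member of their group. They called this the *lingering effect*. They proved that it gives a backlog of order $(1-\rho)^{-2}$ for $\beta=\infty$, and supported the same exponent for all $\beta>1$ by partial proofs and simulations. Their simulated exponents dip below 2 for some $\beta<1$. Related work treats the instability of aggressive rules on other graphs [4] and heavy-traffic limits on complete graphs [2], where no simultaneous release is needed.

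These results leave open how far a better release function could go. The bounds of [1] depend on the function, and do not exclude linear growth in $1/(1-\rho)$ when it decays quickly.

In the present paper we answer this question in the model of [11], under the moment and nondegeneracy assumptions of Section 3.2. The optimal exponent is $2-1/R$. Quadratic growth can therefore always be improved, linear growth is impossible, and the possible gain in the exponent vanishes as the groups become large. The optimum is attained by a function that does not depend on the load.

Several ingredients have precedents. Our counting of simultaneous releases resembles the square-root bound for asynchronous wake-up schedules [13]. The role of memory has been studied for medium access in [9] and for load balancing in [3]. Our upper bounds modify the Lyapunov function of [11] and use state-dependent drift conditions as in [8].

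Section 2 discusses an example, Section 3 defines the model and Section 4 states the results. The lower bounds are proved in Section 5 and the upper bounds in Section 6. Section 7 discusses what remains open.

## 2. Illustrative example

This section is heuristic. Take $R=2$, let $\varepsilon=1-\rho$, and suppose that activity periods last about $N$ slots. The system can then afford to waste about $\varepsilon N$ slots per period. If queues release only when empty, they empty about $\sqrt N$ slots apart, which forces $N\approx\varepsilon^{-2}$.

Suppose instead that a nonempty queue releases with probability $K^{-1/2}$ whenever it holds at most $K$ packets. Two queues crossing this window together have a fair chance of releasing simultaneously, at a cost of about $\sqrt K$. Their difference is no longer erased in every period. It only has to be kept below $K$, which wastes a fraction $1/K$ of the time. Taking $K\approx1/\varepsilon$ and $\sqrt K\approx\varepsilon N$ gives $N\approx\varepsilon^{-3/2}$.

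## 3. Model description

### 3.1 Dynamics

There are two groups of $R\ge2$ queues. Slot $t$ runs from time $t$ to time $t+1$, and one group is active in each slot. In every slot each queue receives an independent number of packets, distributed as $\xi$.

An active queue of length $a$ moves to $Y=a+\xi-\mathbf 1_{\{a>0\}}$ and then *releases* with probability $\psi(Y)$. If it releases and $Y>0$, it pays a cost: its length increases by an independent copy of an integer variable $\zeta\ge0$. If all $R$ active queues release in the same slot, the groups *switch* roles at the end of that slot. A *period* is a maximal run of slots with the same active group. This is the model of [11], with an arbitrary function $\psi:\mathbb N\to[0,1]$.

Our lower bound covers the larger class of *$k$-state rules*. Each queue has a memory with $k$ states and its own randomized, time-homogeneous rule. Its release decision and its next memory state may depend on its memory, its length, its arrivals in the slot and whether it is active. The memory may also be updated at a switch. The decision is made before $\zeta$ is drawn. A release function is a 1-state rule.

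### 3.2 Parameters

Throughout, $1/2\le\rho<1$, $\varepsilon=1-\rho$ and $\mathbb E\xi=\lambda=\rho/2$. The law of $\zeta$ does not depend on $\rho$. We use two assumptions, whose positive constants do not depend on $\rho$ either.

**(A1)** $\mathbb P(\xi=1)\ge c_0$, $\mathbb E\xi^2\le C_0$ and $0<z:=\mathbb E\zeta<\infty$.

**(A2)** $\mathbb Ee^{\theta_0\xi}\le C_0$ and $\mathbb Ee^{\theta_0\zeta}\le C_0$.

Both hold for geometric $\xi$ and $\zeta=1$, the case simulated in [11]. Markov's inequality gives $\mathbb P(\xi=0)\ge1/2$.

### 3.3 Additional notation

Let $Z(t)$ be the total backlog. We write $L$ for its mean under a stationary law. We write $L^*$ for its mean under a stationary law of the chain observed at switching times. The *scaling exponent* of [11] is $\lim_{\varepsilon\to0}\log L^*/\log(1/\varepsilon)$.

The *waste* of a queue is the number of its active slots that start with the queue empty, plus the costs it pays. Let $W(t)$ be the total waste in the first $t$ slots, and let $U(t)$ be $W(t)$ plus the number of releases in those slots. If $\mathcal M(t)$ denotes total arrivals minus their mean, then
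$$Z(t)=Z(0)+\mathcal M(t)-R\varepsilon t+W(t).\tag{1}$$

Constants $c,C>0$ may change from line to line. They depend only on $R$, the law of $\zeta$ and the constants in the assumptions.

## 4. Overview of main results

### 4.1 The cost of coordination

The lower bound rests on the following picture. A system that wastes a fraction $\varepsilon$ of its capacity cannot control the differences between its queues on scales below $K\approx1/\varepsilon$. The active queues thus have about $K^{R-1}$ possible relative offsets. If each makes $M$ releases, only $M^R$ offsets produce a simultaneous release. A period therefore needs $M\gtrsim K^{1-1/R}$ releases, and must last $M/\varepsilon$ slots to pay for them.

### 4.2 Doing without the load

A fixed function cannot have a window of width $1/\varepsilon$ at the origin for every $\varepsilon$. It can have wider windows at higher levels, and let the backlog rise until it finds windows that are wide enough. Set
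$$\gamma=\frac R{2R-1},\qquad y_j=e^{j^{1/4}},\qquad K_j=\frac{y_j^\gamma}{(\log y_j)^{30}},\qquad p_j=(K_j\log y_j)^{-1/R}.$$
The intervals $I_j=[y_j,y_j+K_j]$, $j\ge j_0$, are called *zones*. We take $j_0$ so large that the zones are disjoint, $K_j\ge1$ is increasing, and $p_j\le p_*:=\min\{1/2,1/(4z)\}$. Define
$$\psi_*(0)=1,\qquad\psi_*=p_j\ \text{ on }I_j,\qquad\psi_*=0\ \text{ elsewhere}.$$
A single zone rarely stops a descending group, so periods are long. There are many zones, so a group whose queues have similar lengths rarely reaches the origin.

### 4.3 Main results

**Main result 1.** *Assume (A1). There are $c,\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $k\le\varepsilon^{-1/3}$, every $k$-state rule satisfies*
$$L\ge\frac ck\,\varepsilon^{-(2-1/R)}\qquad\text{and}\qquad L^*\ge\frac ck\,\varepsilon^{-(2-1/R)}$$
*under every stationary law of the respective chain. The rule may depend on $\rho$.*

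**Main result 2.** *Assume (A1) and (A2). Let $K=\lceil C_1/\varepsilon\rceil$, with $C_1$ a sufficiently large constant. Let $\psi(0)=1$, $\psi=K^{-1/R}$ on $\{1,\dots,K\}$ and $\psi=0$ elsewhere. For small $\varepsilon$ there is a unique stationary law, and $L,L^*\le C\varepsilon^{-(2-1/R)}$.*

**Main result 3.** *Assume (A1) and (A2). Under $\psi_*$, for every $\rho\in[1/2,1)$ there is a unique stationary law, and*
$$L,\ L^*\le C\varepsilon^{-(2-1/R)}\log^{114}(2/\varepsilon).$$

By Main results 1 and 3, the scaling exponent of $\psi_*$ exists and equals $2-1/R$, and no release function has a smaller one. The last result shows that the irregular shape of $\psi_*$ is needed.

**Main result 4.** *Assume (A1). Let $\psi$ be non-increasing and independent of $\rho$, and let $0<\alpha<2$. If for all small $\varepsilon$ there is a stationary law with $L\le\varepsilon^{-\alpha}$, then $R=2$ and $\alpha\ge(1+\sqrt5)/2$.*

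## 5. Analysis of arbitrary rules

In this section we assume (A1) and fix a $k$-state rule.

### 5.1 Releases cause waste

Call a slot *wasteful* if $W$ increases in it. Let $W'(t)\le W(t)$ count the wasteful slots before time $t$.

**Lemma 5.1.** *For every bounded stopping time $\tau$, $\mathbb EU(\tau)\le C(\mathbb EW'(\tau)+1)$.*

*Proof.* Idleness contributes at most $RW'(\tau)$. A release with $Y>0$ has positive cost with probability $\mathbb P(\zeta>0)$. The expected number of such releases, and their expected total cost, are therefore at most $C\,\mathbb EW'(\tau)$.

A release with $Y=0$ requires an active queue of length at most 1 at the start of the slot. In such a slot, with probability at least $c_0/2$, this queue receives no packet and a second active queue receives one. If the second queue releases, the slot is wasteful with probability at least $\mathbb P(\zeta>0)$. If it does not, there is no switch and the first queue idles in the next slot. So the expected number of such slots before $\tau$ is at most $C\,\mathbb EW'(\tau+1)$. ∎

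### 5.2 Smoothing

Let $S_m$ be a random walk from 0 with steps $\xi-1$, and let $\varphi_m(x)=m^{-1/2}(1+x^2/m)^{-1}$. We need two standard estimates (see [7] for bounds of the first kind):
$$\sum_x|\mathbb P(S_m=x)-\mathbb P(S_m=x-1)|\le\frac C{\sqrt{m+1}},\qquad\mathbb P(S_m=x)\le C\varphi_m\big(x+(1-\lambda)m\big).\tag{2}$$
For the first, write the law of $\xi$ as a mixture in which a fair coin on $\{0,1\}$ has weight at least $c$. Condition on which steps are coins, and use the unimodality of the binomial law. In particular, every atom of $S_m$ is at most $C/\sqrt{m+1}$. For the second, split the sum into two halves. One half accounts for at least half of the deviation from the mean. Apply Chebyshev's inequality to it and the atom bound to the other.

Let $d=R-1$ and $\Delta(a)=(a_r-a_1)_{r\ge2}\in\mathbb Z^d$. Let $\mathbf S_m$ consist of $R$ independent copies of $S_m$, and set
$$\Gamma_m(D)=\int_{\mathbb R}\varphi_m(s)\prod_{r\ge2}\varphi_m(s+D_r)\,ds.$$
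The function $\varphi_m$ changes by a bounded factor on unit intervals. Comparing sums with integrals in (2) therefore gives
$$\mathbb P(\Delta(\mathbf S_m)=D)\le C\Gamma_m(D),\qquad\sum_{m=n}^{2n-1}\mathbb P(\mathbf S_m=a)\le C\Gamma_n(\Delta(a)).\tag{3}$$
Fix an integer $K\ge1$. A *grid cube* is a product of $d$ intervals of the form $[iK,(i+1)K)$. Summing one coordinate at a time under the integral gives
$$\sum_D\Gamma_m(D)\le C,\qquad\sum_{\text{grid cubes }Q}\max_Q\Gamma_m\le Cm^{-d/2}\quad(m\le K^2).\tag{4}$$

Fix a group and let $A(t)$ be its vector of queue lengths. For $\delta>0$ let $\Omega_t=\{U(t)\le\delta K\}$. Put $H=K^2$ and $P_mf(a)=\mathbb Ef(a+\mathbf S_m)$.

**Lemma 5.2.** *For $f:\mathbb Z^R\to[0,1]$ and $m\ge1$,*
$$\sum_{t=m}^H\mathbb E\big[f(A(t));\ \Omega_t,\text{ group active in slots }t-m,\dots,t-1\big]\le\sum_{t=0}^H\mathbb E[P_mf(A(t));\Omega_t]+C\delta K\sqrt m.$$
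*If $f(a)$ depends only on $\Delta(a)$, the activity condition may be omitted.*

*Proof.* Fix $t$. Let $E_u$ be the event that $\Omega_u$ holds and the group is active in slots $t-m,\dots,u-1$. These events decrease in $u$. On $E_{u+1}$, the increment $A(u+1)-A(u)$ is a fresh step of $\mathbf S$ plus a vector of $\ell^1$ norm at most $U(u+1)-U(u)$. By (2), $P_jf$ is Lipschitz with constant $C/\sqrt{j+1}$. Hence, with $j=t-u-1$,
$$\mathbb E[P_jf(A(u+1));E_{u+1}]\le\mathbb E[P_{j+1}f(A(u));E_u]+\frac C{\sqrt{j+1}}\mathbb E[U(u+1)-U(u);\Omega_{u+1}].\tag{5}$$
Sum over $u=t-m,\dots,t-1$ and then over $t$, using $\sum_u(U(u+1)-U(u))\mathbf 1_{\Omega_{u+1}}\le\delta K$. In an inactive slot the increment is a step of $\mathbf S$ plus $(1,\dots,1)$, which gives the last assertion. ∎

### 5.3 Counting simultaneous releases

Suppose the group is active with lengths $a\in\mathbb N^R$, and let $M\ge1$. Let $f_M(a)$ be the largest probability, over all memory states, that both of the following occur:

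* each queue $r\ge2$ reaches level $K\lfloor a_r/K\rfloor$ before its next release;
* the period ends, and no queue makes more than $M$ further releases in it.

**Lemma 5.3.** *For every $a_1$ and every grid cube $Q$, $\ \sum_{(a_2,\dots,a_R)\in Q}f_M(a)\le(kM)^R$.*

*Proof.* Let the queues remain active forever, ignoring switches. They are then independent. Consider the probability that queue $r$, started at length $x$, makes one of its first $\lfloor M\rfloor$ releases in slot $t$. Let $\pi_r(x,t)$ be the sum of this probability over the $k$ initial memory states. Then $\sum_t\pi_r(x,t)\le kM$.

Let $(x_r)_{r\ge2}$ be the lowest corner of $Q$, and let $\nu_j$ be the hitting time of $-j$ by $S$. A queue follows $S$ until it releases or empties. By the Markov property,
$$f_M(a)\le\sum_t\pi_1(a_1,t)\prod_{r\ge2}\ \sum_{u\le t}\mathbb P(\nu_{a_r-x_r}=u)\,\pi_r(x_r,t-u).$$
The times $\nu_j$ are distinct, so $\sum_j\mathbb P(\nu_j=u)\le1$. For each $t$, the sum of the $r$th factor over $a_r$ is thus at most $kM$. Summing over $t$ completes the proof. ∎

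### 5.4 A finite-horizon bound

**Proposition 5.4.** *Fix an integer $B\ge1$ and suppose $K\le N\le\delta K^{2-1/R}/k$. Let $\mathcal E$ be the event that $U(H)\le\delta K$ and that, for all $t\le H$, $Z(t)\le N$ and the cumulative arrivals to each queue are within $BK$ of $\lambda t$. From any initial state, $\mathbb P(\mathcal E)\le C\delta$, where $C$ may also depend on $B$.*

*Proof.* We may assume $\delta\le1/(152B)$. Put $q=8BK$.

*Cheap periods.* On $\mathcal E$, the growth of the inactive queues limits each period to $(N+2BK)/\lambda\le12BN$ slots within $[0,H]$. Call a period of length $T$ *cheap* if it is completed by time $H$ and $U$ increases by at most $T/(8q)$ in it. On $\mathcal E$, the other completed periods have total length at most $8q\delta K=64B\delta H$. The incomplete period contributes at most $12B\delta H$. So cheap periods cover at least $H/2$ slots.

A period ends with releases, so a cheap one has $T\ge8q$. Give it class $n$ if $8n\le T<16n$, where $n$ is a power of 2. Only classes $K\le n\le2BN$ occur on $\mathcal E$. A cheap period of class $n$ contains at most $n/K$ releases.

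Call slot $t$ of such a period *good* if at least $2n$ slots of the period precede it and slots $t,\dots,t+q-1$ contain no release. The first condition excludes at most $T/4$ slots and the second at most $T/8$. So at least half of the slots are good.

On $\mathcal E$, in $q$ active slots without a release, a queue empties or descends by at least $q/2-2BK\ge K$. It descends by at most one per slot. Both events defining $f_{n/K}$ therefore occur after a good slot.

Fix a group and a class $n$. Let $f(a)=f_{n/K}(a)\mathbf 1_{\{a_1\le N\}}$, extended by zero to $\mathbb Z^R$. Let $\Lambda_n$ be the expectation, on $\mathcal E$, of the total length of the group's cheap periods of class $n$. The Markov property gives
$$\Lambda_n\le2\sum_{t=2n}^H\mathbb E\big[f(A(t));\ \Omega_t,\text{ group active in slots }t-2n,\dots,t-1\big].$$

*Smoothing within a period.* Apply Lemma 5.2 for each $m\in[n,2n)$ and average over $m$. By (3),
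$$\Lambda_n\le2\sum_{t=0}^H\mathbb E[\bar f(\Delta(A(t)));\Omega_t]+C\delta K\sqrt n,$$
where
$$\bar f(D)=\min\Big\{1,\ \frac Cn\sum_a\Gamma_n(\Delta(a)-D)f(a)\Big\}.$$
A cube of side $K$ is covered by $2^d$ grid cubes, and $a_1$ takes at most $N+1$ values. By Lemma 5.3 and (4), the sum of $\bar f$ over any cube of side $K$ is at most $C(N/n)(kn/K)^R$.

*Smoothing across periods.* Take $m=\lceil\delta K^2n/N\rceil$, so that $m\le2\delta K^2n/N\le K^2$. By (3) and (4),
$$\sup P_m(\bar f\circ\Delta)\le Cm^{-d/2}\frac Nn\Big(\frac{kn}K\Big)^R\le C\delta^{-d/2}\Big(\frac nN\Big)^{d/2}\frac{(kN)^R}{K^{2R-1}}\le C\delta\sqrt{n/N}.$$
Apply the second form of Lemma 5.2, bounding the terms $t<m$ by 1. Since $N\le K^2$, we obtain
$$\Lambda_n\le C\big(m+\delta H\sqrt{n/N}+\delta K\sqrt m+\delta K\sqrt n\big)\le C\delta H\sqrt{n/N}.$$
Summing over both groups and the powers of two $n\le2BN$ gives $(H/2)\mathbb P(\mathcal E)\le C\delta H$. ∎

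### 5.5 Proof of Main result 1

By Kolmogorov's inequality, we can choose $B$ so that the arrival condition in $\mathcal E$ fails with probability at most $1/8$. Next choose $\delta\le1$ so that Proposition 5.4 gives $\mathbb P(\mathcal E)\le1/8$. Let
$$K=\lfloor c_1/\varepsilon\rfloor,\qquad N=\delta K^{2-1/R}/k,$$
with $c_1$ chosen below. Since $k\le\varepsilon^{-1/3}$, we have $N/K\ge c\varepsilon^{-1/6}$.

Suppose $Z(0)\le N/2$ and $\varepsilon$ is small. By (1), the arrival condition and $U(H)\le\delta K$ imply $Z\le N$ on $[0,H]$. Hence $\mathbb P(U(H)\le\delta K)\le1/4$.

Let $\tau$ be the minimum of $H$ and the first time $W'\ge\eta K$. For a small constant $\eta\in(0,1)$ and large $K$, Lemma 5.1 gives $\mathbb P(U(\tau)>\delta K)\le1/4$. If $W(H)<\eta K$ then $\tau=H$. Therefore
$$\mathbb P(W(H)\ge\eta K)\ge1/2.\tag{6}$$

Let $\theta=s/K$ with $0<s\le1/2$. Since $\xi\ge0$, we have $\mathbb Ee^{-2\theta(\xi-\lambda)}\le e^{2\theta^2C_0}$. By (6), $\mathbb Ee^{-2\theta W(H)}\le e^{-s\eta/2}$. Then (1) and the Cauchy–Schwarz inequality give
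$$\mathbb Ee^{-\theta(Z(H)-Z(0))}\le\exp(Rc_1s+2RC_0s^2-s\eta/4).$$
Choose $s$ and $c_1$ so that the right side is a constant $\kappa<1$. From an arbitrary initial state the left side is at most $C$. Under a stationary law we get $\mathbb Ee^{-\theta Z}\le\kappa\,\mathbb Ee^{-\theta Z}+Ce^{-\theta N/2}$, and so
$$\mathbb P(Z\le N/4)\le Ce^{-\theta N/4}\le C\exp(-c\varepsilon^{-1/6}).\tag{7}$$
This proves the bound on $L$.

Now take a stationary law at switching times, with mean period length $\mu$. The arrivals to the inactive group give $L^*\ge R\lambda\mu$, which suffices if $\mu\ge N$. Otherwise, the expected occupation measure of one period, divided by $\mu$, is a stationary law of the original chain. The probability that $Z\le N/4$ at a switch is then at most $N$ times the bound in (7). This tends to 0, so $L^*\ge N/8$ for small $\varepsilon$. ∎

### 5.6 Proof of Main result 4

Work in stationarity with $N=\varepsilon^{-\alpha}$, and read $\psi(y)$ as $\psi(\lfloor y\rfloor)$. By (1), $\mathbb EW(t)=R\varepsilon t$. Letting $t\to\infty$ in Lemma 5.1 gives $\mathbb EU(1)\le C\varepsilon$. An active queue has $Y\le4N$ with probability at least $1/2$, so $\psi(4N)\le C\varepsilon$. As this holds for all small $\varepsilon$, we have $\psi(y)\le Cy^{-1/\alpha}$ for large $y$.

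Telescope (5), without the events, for the indicator that two given queues of a group differ by at most $x\ge1$. This bounds the probability of that event by $Cx/\sqrt m+C\varepsilon\sqrt m$. Take $m=\lceil x/\varepsilon\rceil$ and $x=c/\varepsilon$ with $c$ small. With probability at least $0.9$, all differences within each group then exceed $x$ at time 0.

Let $T=\lceil100N\rceil$. If there is no switch by time $T$, then $Z(T)\ge T/8$, except on an event of probability $o(1)$. So a switch occurs with probability at least $0.9$.

Since $\alpha<2$, both $\sqrt T$ and $\mathbb EW(T)$ are $o(x)$. Hence, with probability at least $1/2$, there is a switch by time $T$ at which at most one value $Y$ is below $x/4$. The expected number of such switches is at most
$$T\,\mathbb EU(1)\,\psi(x/4)^{R-1}\le C\varepsilon^{-\alpha+1+(R-1)/\alpha}.$$
It follows that $\alpha(\alpha-1)\ge R-1$. With $\alpha<2$, this is the claim. ∎

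## 6. Analysis of the two constructions

We now assume (A2) as well. Both constructions have $\psi(0)=1$ and $\psi\le p_*$ elsewhere (the first one for small $\varepsilon$). The estimates of Section 6.1 are uniform over such functions. We generate releases by comparing $\psi(Y)$ with independent uniform variables.

### 6.1 Common estimates

#### 6.1.1 A single period

**Lemma 6.1.** *There is $\theta>0$ such that the following hold, with switches ignored in (a) and (b).*

*(a) For an active queue started at $x$, the expected number of slots with $Y=y\ge1$ before it first empties is at most $Ce^{-\theta(y-x)_+}$.*

*(b) An active queue started at 0 has length at least $y$ at any given time with probability at most $Ce^{-\theta y}$.*

*(c) If all active queues have length at most $x$, the rest of the period has mean length at most $C(1+x)$.*

*Proof.* The increment of a nonempty active queue $Q$ is dominated by a variable with mean at most $-1/4$ and a bounded exponential moment. So there are $\theta>0$ and $\kappa<1$ such that $\mathbb Ee^{\theta Q(1)}\le\kappa e^{\theta Q(0)}$ when $Q(0)>0$. From any $x$ this gives $\mathbb Ee^{\theta Q(t)}\le\kappa^te^{\theta x}+C$, which proves (b).

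Until the queue empties, $e^{\theta Q}$ is a supermartingale. A slot as in (a) therefore occurs with probability at most $e^{-\theta(y-x)_+}$. After one, with probability at least $1/8$, the queue pays no cost and moves to $y-1$ in the next slot. It then empties before reaching $[y,\infty)$ with probability at least $1-e^{-\theta}$. This proves (a).

For (c), the sum $\sum_re^{\theta Q_r}$ has geometric drift towards a bounded set. From that set, with probability at least $c$, a slot ends with all queues empty within $C$ slots, and this forces a switch. The expected time to a switch is thus at most $C\sum_re^{\theta Q_r}$. Apply this after $C(1+x)$ slots, when the sum has bounded mean. ∎

#### 6.1.2 Regular paths

Let $h_g$ and $l_g$ be the largest and smallest queue lengths in group $g$. Our Lyapunov function is
$$V=\sum_{g=1,2}(2h_g-l_g).$$
It satisfies $h_1+h_2\le V\le2(h_1+h_2)$ and $Z\le RV$.

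Let $X_g(t)$ be $\lambda t$ minus the number of active slots of group $g$ before time $t$. Then $X_1(t)+X_2(t)=-\varepsilon t$. Set
$$w_g(t)=\max_{u\le t}\big(-X_g(u)-h_g(0)\big)_+,\qquad i_g(t)=\max_{u\le t}\big(-X_g(u)-l_g(0)\big)_+.$$

An active slot is *late* for a queue if the queue has been empty in the current period, at or before the start of the slot. Its other active slots are *early*. For $b\ge1$, the path is *regular* up to time $t$ if every queue satisfies the following up to that time:

* (R1) its cumulative arrivals stay within $b$ of their mean;
* (R2) its costs in early slots total at most $b$;
* (R3) its length is at most $b$ at the end of every late slot.

Over $H$ slots, (R1) or (R3) fails with probability at most
$$CH/b^2+CH^2e^{-\theta b},\tag{8}$$
by Kolmogorov's inequality and Lemma 6.1(b).

**Lemma 6.2.** *Suppose the path is regular up to time $t$, and let $s\le t$. Every queue $Q$ of group $g$ satisfies $-2b\le Q(t)-\hat Q\le4b$, where*
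$$\hat Q=\max\Big\{Q(s)+X_g(t)-X_g(s),\ \max_{s\le u\le t}\big(X_g(t)-X_g(u)\big)\Big\}.$$

*Proof.* By (R1), $Q(t)\ge Q(u)+X_g(t)-X_g(u)-2b$ for all $u\le t$. This gives the lower bound. For the upper bound, let $u$ be the end of the last late slot in $[s,t]$, or $u=s$ if there is none. Then $Q(t)\le Q(u)+X_g(t)-X_g(u)+3b$ by (R1) and (R2). In the first case $Q(u)\le b$ by (R3). ∎

On a regular path, the lemma has the following consequences.

* (P1) From any time to a later one, $h_g-l_g$ increases by at most $6b$. While a queue stays active, it increases by at most $4b$.
* (P2) By time $t$, each of $h_1+h_2$ and $l_1+l_2$ has decreased by at most $\varepsilon t+4b$.
* (P3) $w_g$ increases by at most 1 per slot, and only in active slots that start with $h_g\le5b$.
* (P4) $V(t)\le V(0)-\varepsilon t+\sum_g(2w_g(t)-i_g(t))+20b$.

For the last two, take $s=0$. The largest value of $\hat Q$ is then $h_g(0)+X_g(t)+w_g(t)$, and the smallest is $l_g(0)+X_g(t)+i_g(t)$.

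#### 6.1.3 From drift to stationary means

**Lemma 6.3.** *Let $F,f\ge0$ be functions of $V$, with $f\to\infty$. Suppose that from every state there is a bounded stopping time $T\ge1$ with*
$$\mathbb E\Big[F(V(T))+\sum_{t<T}f(V(t))\Big]\le F(V(0))+D.$$
*Then there is a unique stationary law, and under it $\mathbb Ef(V)\le D$. If this law satisfies $\mathbb E[V;V>n]\le C$ for some $n\ge1$, then $L,L^*\le C'n$.*

*Proof.* Concatenating $j$ such stopping times gives $\mathbb E\sum_{t<j}f(V(t))\le F(V(0))+Dj$. The time-averaged laws are therefore tight, and any limit is stationary with $\mathbb Ef(V)\le D$. The empty state with group 1 active can be reached from every state. This gives uniqueness, also at switching times.

The bound on $L$ is immediate. By Lemma 6.1(c), the stationary time to the next switch has mean at most $Cn$, so the switching rate is at least $c/n$. Conditioning on a switch gives $L^*\le Rn+Cn\,\mathbb E[V;V>n]$. ∎

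Given $K$ and a time limit $H$, a *move* from $V=v$ runs until $V$ leaves $(v-K,v+K)$ or $H$ slots have passed. It *succeeds* if it ends with $V\le v-K$.

Let $J$ be the largest one-slot increase of $V$ in $H$ slots. Such an increase is at most 1 plus twice the sum of the variables $\xi$ and $\zeta$ of the slot. So $\mathbb Ee^{cJ}\le CH$. By Jensen's inequality, $\mathbb Ee^{2J/K}\le1+o(1)$ when $K\to\infty$ and $\log H=o(K)$. In this regime, if the move succeeds with probability at least $0.999$, the Cauchy–Schwarz inequality gives
$$\mathbb Ee^{(V_{\rm end}-v)/K}\le e^{-1}+e\sqrt{0.001}\,(1+o(1))\le1/2.\tag{9}$$

### 6.2 Proof of Main result 2

Let $p=K^{-1/R}$, $b=K/40$, $H=\lceil2K/\varepsilon\rceil\le3K^2/C_1$ and $n=K^{2-1/R}$. Start from $V=v\ge n$. Let $\tau$ be the minimum of $H$ and the first time regularity fails.

At a switch before $\tau$, the outgoing group has $h_g\le K+b$. By (P2), the incoming group has a queue of length at least $v/2-5K$. Its period therefore lasts at least $n/4$ slots when $\varepsilon$ is small. So at most $\nu=4H/n+2$ periods start before $\tau$, and $\nu pK\le13K/C_1$. By Lemma 6.1(a), the expected early costs up to $\tau$ are at most $C\nu pK$.

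Next consider an initially longest queue of group $g$. Whenever it is empty before $\tau$, Lemma 6.2 gives $h_g\le6b\le K$. By Lemma 6.1(c), its expected late costs up to $\tau$ are then at most $C\nu pK$. Each of its idle slots before $\tau$ produces a switch with probability at least $2^{-R}p^{R-1}$, as one sees by requiring no arrivals to the active queues. Its expected number of idle slots is thus at most $2^R\nu p^{1-R}=2^R\nu pK$. Under (R1), $w_g$ is at most $b$ plus the waste of this queue.

By Markov's inequality and (8), with probability at least $1-C/C_1-o(1)$, the path is regular up to and including $\tau$, and $w_1(\tau),w_2(\tau)\le2b$. Then $\tau=H$, and (P4) gives $V(t)\le v-\varepsilon t+0.7K$ for $t\le H$. The move succeeds on this event, so (9) holds if $C_1$ is large.

Apply Lemma 6.3 with $F(v)=e^{v/K}$ and $f=F/(6H)$. Use one move when $v\ge n$ and one slot otherwise. We obtain $\mathbb Ee^{V/K}\le CHe^{n/K}$ in stationarity. Since $n/K\ge\sqrt K$, it follows that $\mathbb E[V;V>2n]\le C$. ∎

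### 6.3 Proof of Main result 3

#### 6.3.1 Scales

For a large integer $n$, let $\ell=\log n$ and $\sigma=1-\gamma=\gamma(1-1/R)$. Note that $1/3\le\sigma<1/2<\gamma$. Set
$$K=\frac{n^\gamma}{\ell^{30}},\quad b=\frac K{\ell^{13}},\quad G=\Big\lfloor\frac n{\ell^9}\Big\rfloor,\quad G'=\Big\lfloor\frac n{\ell^{13}}\Big\rfloor,\quad\Psi=\frac{n^\sigma}{\ell^{11}},\quad H=\Big\lceil\frac{2K}\varepsilon\Big\rceil.$$
We assume $n\ge n_\varepsilon:=C_2\varepsilon^{-1/\gamma}\log^{114}(2/\varepsilon)$. For large $C_2$ this makes $n$ large and ensures $\varepsilon K\ge\ell^{27}$. In particular $H\le3b^2/\ell$ and $H\le n^2$. All $o(\cdot)$ terms refer to $n\to\infty$ and are uniform in $\rho$ under this assumption. Moves have parameter $K$ and time limit $n^2$.

The definition of the zones gives two facts.

* (Z1) At most $2\ell^4$ zones meet $[0,10n]$. Each has width at most $CK$, and $\sum_{y\le10n}\psi_*(y)\le C\ell^4K^{1-1/R}\le C\Psi$.
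* (Z2) A zone near $y\in[G'/10,10n]$ has width at least $c\ell^4b$. Its value of $p_j^RK_j$ is of order $1/\ell$, and the adjacent gaps are of order $y/\ell^3$.

By (Z1) and Lemma 6.1(a), a queue that starts a period below $5n$ has expected early costs at most $C\Psi$ in that period.

Let $\mathcal I$ be the union of $\{0\}$ and the zones. A state with $V\in[n/2,2n]$ is *open* if $l_1+l_2\ge G$, and *tight* otherwise. A tight state is a *trap* if both $h_1$ and $h_2$ are within $40G$ of $\mathcal I$. Traps need separate treatment: empty queues release with probability 1, so a single zone may stop a group that has empty queues.

#### 6.3.2 Open states

**Lemma 6.4.** *From an open state, a move succeeds with probability $1-o(1)$.*

*Proof.* Let $v=V(0)$. Let $\tau$ be the minimum of $H$, the first time regularity fails, and the first time $w_1+w_2\ge K/10$. Before $\tau$ we have $V<v+K$ by (P4), and $l_1+l_2\ge2G/3$ by (P2).

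*Step 1: long periods.* Suppose that at a stopping time before $\tau$, group $g$ is active and $l_g\ge G/3$. Run its queues independently for $G'$ slots. By the inequality of arithmetic and geometric means, the probability of a switch in these slots is at most
$$\mathbb E\sum_{t<G'}\prod_r\psi_*(Y_r(t))\le\max_r\mathbb E\sum_{t<G'}\psi_*(Y_r(t))^R.$$
A queue started at $x$ stays at or above $x-G'$. By (Z2), the interval $[x-G',x+G']$ meets at most one zone. Lemma 6.1(a) therefore bounds the right side by $C/\ell$.

*Step 2: regularity.* Inactive queues do not decrease. So of any two consecutive periods starting before $\tau$, one starts with $l_g\ge G/3$ for its active group. At most $H/G'+1$ periods of length at least $G'$ start before $H$. By Step 1, the expected number of periods starting before $\tau$ is at most $C(H/G'+1)$. The expected early costs are thus at most
$$C(H/G'+1)\Psi\le CK\ell^{-55}+C\Psi=o(b).$$
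Together with (8), this shows that the path is regular up to and including $\tau$ with probability $1-o(1)$.

*Step 3: descents are interrupted.* Let $s_0$ be the first time $h_1\le5b$. By (P1), $h_1-l_1\le11b$ at all times in $[s_0,\tau)$.

Suppose group 2 is active at a stopping time before $\tau$ at which $h_1\le G'$. Then $l_2\ge G/3$, so with probability $1-o(1)$ group 2 stays active for $G'$ slots. Unless $\tau$ occurs first, this raises $h_1$ to at least $\lambda G'-2b>G'/5$. Call this a *rescue*.

Fix $t$, and condition on a history with $s_0\le t<\tau$ and $h_1(t)=\lfloor G'/5\rfloor$. We claim that $h_1$ falls to $G'/10$, before $\tau$ and before exceeding $G'/5$, with probability at most $e^{-c\ell^2}$.

By (Z2), the interval $[G'/10,G'/5-1]$ contains at least $c\ell^3$ zones. For each of them, consider the first time after $t$ at which $h_1\le y_j+2K_j/3$, and suppose that it precedes $\tau$. Either a switch has just occurred or group 1 is still active.

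In the latter case, all values $Y$ of group 1 stay in $I_j$ for the next $\lfloor K_j/10\rfloor$ slots, unless a switch or $\tau$ occurs first. This follows from (P1), from $b=o(K_j)$, and from the fact that queues descend by at most one per slot. With probability
$$1-(1-p_j^R)^{\lfloor K_j/10\rfloor}\ge c/\ell,$$
all $R$ uniform variables are below $p_j$ in one of these slots, which forces a switch or $\tau$.

In both cases, with conditional probability at least $c/\ell$, a rescue or $\tau$ occurs before $h_1$ falls below $y_j$. Multiplying over the zones proves the claim.

A union bound over $t\le H$ now shows the following, with probability $1-o(1)$. Once $h_1$ has exceeded $G'/5$ after $s_0$, it stays above $G'/10$ until $\tau$.

*Step 4: conclusion.* By (P3), $w_1$ does not increase before $\min(s_0,\tau)$. Suppose $s_0<\tau$. By Lemma 6.1(c), with probability $1-O(1/\ell)$ group 2 is active at some time within $\ell b$ slots of $s_0$. At the first such time $h_1\le9b$, unless $\tau$ has occurred. A rescue or $\tau$ follows with probability $1-o(1)$.

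By Step 3 and (P3), $w_1(\tau)\le\ell b$ with probability $1-o(1)$, and the same holds for $w_2$. With Step 2, this gives $\tau=H$. Then (P4) gives $V(t)\le v-\varepsilon t+o(K)$ for all $t\le H$, so the move succeeds. ∎

#### 6.3.3 Tight states

**Lemma 6.5.** *Start from a tight state with $V=v$. Consider the event that $V$ falls to $v-3G$ or below within $30G$ slots, without first reaching $v+K$. It has probability at least $e^{-C\Psi}$, and probability $1-o(1)$ if the state is not a trap.*

*Proof.* Choose a group, say group 2, with $h_2>40G$. If the state is not a trap, choose it with $h_2$ at distance more than $40G$ from $\mathcal I$. Fix a longest queue of this group. Consider a modified system, driven by the same variables, in which this queue does not release during the first $30G$ slots.

In the modified system, let $t_1=10G$ if group 1 is active in all of the first $10G$ slots, and $t_1=30G$ otherwise. In the first case $X_1(t_1)\le-5G$. In the second, group 2 is active throughout $[10G,30G]$, so $X_2(t_1)\le-5G$. As the state is tight, $i_1(t_1)+i_2(t_1)\ge4G$ in both cases.

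Each group has at most one period before $t_1$. Since $G=o(b^2)$ and $\Psi=o(b)$, the path is regular up to $t_1$ with probability $1-o(1)$. We have $w_2(t_1)=0$. By (P3) and Lemma 6.1(c), $w_1(t_1)\le\ell b$ with probability $1-o(1)$. By (P4), the stated event thus has probability $1-o(1)$ in the modified system.

If the state is not a trap, then on a regular path the chosen queue stays within $30G$ of its initial length. It meets no zone, so the two systems agree up to $t_1$.

In general, given the modified path, the systems agree up to $t_1$ with probability
$$\prod(1-\psi_*(Y))\ge\exp\Big(-2\sum\psi_*(Y)\Big).$$
Here the product and sum run over the active slots of the chosen queue before $t_1$. By (Z1) and Lemma 6.1(a), applied with the release function $\mathbf 1_{\{0\}}$, the sum has mean at most $C\Psi$. Markov's inequality completes the proof. ∎

#### 6.3.4 Leaving the traps

Lemma 6.5 only guarantees that a trap is left after a very long time. We now show that climbing past a range of levels without traps takes much longer still.

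**Lemma 6.6.** *Start from $V=n\ge n_\varepsilon$. Let $T$ be the minimum of $T_0=\lfloor e^{n^\sigma/10}\rfloor$ and the exit time of $V$ from $(0.9n,1.1n)$. Then $\mathbb P(V(T)>0.9n)\le e^{-\ell n^\sigma}$.*

*Proof.* By Lemmas 6.4 and 6.5, (9) holds from every state with $V\in[n/2,2n]$ that is not a trap. Let $V_j$ be the value of $V$ after $j$ consecutive moves. As long as the moves start from such states, $2^je^{V_j/K}$ is a supermartingale. Note that $G/K\sim\ell^{21}n^\sigma$.

*The exit occurs before $T_0$.* From any state with $V=v\in(0.9n,1.1n)$, make moves until the state is a trap or $|V_j-v|\ge G$. The probability of stopping with $V_j\ge v+G$ is at most $e^{-G/K}$. The probability of making more than $n$ moves is at most $2^{-n}e^{G/K}$. If we stop in a trap with $V_j<v+G$, we apply Lemma 6.5. Altogether, $V$ falls to $v-G$ or below within $2n^3$ slots with probability at least $e^{-C\Psi}$.

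At most $\ell^9$ such descents force an exit. So from every state in the interval, an exit occurs within $n^4$ slots with probability at least $\exp(-Cn^\sigma/\ell^2)$. The probability of no exit by $T_0$ is therefore at most $\exp(-e^{n^\sigma/20})$.

*The exit is downward.* In a trap, $V$ lies within $161G$ of $\{2y+2y':y,y'\in\mathcal I\}$. By (Z1), these values of $V$ are covered by $C\ell^8$ intervals of length $CG$. Since $\ell^8G=o(n)$, some interval $[x,x+G]\subset[1.01n,1.09n]$ contains none of them.

A one-slot increase larger than $K$ occurs by $T_0$ with probability at most $CT_0e^{-cK}$. Without one, an upward exit requires a time $t<T_0$ with $V(t)\in[x,x+K]$, after which $V$ exceeds $x+G$ before falling below $x$.

For fixed $t$, make moves from time $t$ until $V_j\notin[x,x+G-K]$. On the event just described, these moves stop above $x+G-K$. By the supermartingale, this has probability at most $e^{2-G/K}$. An upward exit thus has probability at most $CT_0(e^{-cK}+e^{-G/K})$. Since $\gamma>\sigma$, the lemma follows. ∎

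To finish the proof of Main result 3, take $F(v)=\exp(v^\sigma)$ and $f=\sqrt F$. Start from $V=n\ge n_\varepsilon$, and use the time $T$ of Lemma 6.6.

We have $V(T)\le1.1n+J$, where $J\ge0$ bounds the one-slot increases in $T_0$ slots and $\mathbb Ee^{2J^\sigma}\le CT_0$. By the Cauchy–Schwarz inequality,
$$\mathbb EF(V(T))\le F(0.9n)+e^{1.1n^\sigma}(CT_0)^{1/2}e^{-\ell n^\sigma/2}\le F(n)/2.$$
Moreover,
$$\sum_{t<T}f(V(t))\le T_0e^{0.55n^\sigma}\le F(n)/2.$$
From states with $V<n_\varepsilon$, use one slot. Lemma 6.3 gives a unique stationary law, under which $\mathbb Ee^{V^\sigma/2}\le Ce^{n_\varepsilon^\sigma}$.

For $V>64n_\varepsilon$ we have $V^\sigma\ge4n_\varepsilon^\sigma$, and hence $V\le Ce^{V^\sigma/2-n_\varepsilon^\sigma}$. So $\mathbb E[V;V>64n_\varepsilon]\le C$, and Lemma 6.3 gives $L,L^*\le Cn_\varepsilon$. Since $1/\gamma=2-1/R$, the proof is complete. ∎

## 7. Broader implications

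In this model, superlinear backlog comes from the need to release simultaneously without communicating. Tuning the release function can save a factor of order $\varepsilon^{-1/R}$ over the quadratic growth found in [11], and no more. By Main result 1, lowering the exponent further by a fixed amount requires at least a constant times $\log(1/\varepsilon)$ bits of memory per queue.

With about $1/\varepsilon$ states, the queues could count slots and follow a periodic schedule. We have not determined the exact trade-off for intermediate memory sizes. We also do not know whether a load-independent function can avoid the logarithmic factor. Its power was not optimized, and $\psi_*$ is an asymptotic construction whose zones start far beyond practical queue lengths.

Finally, our proofs concern the symmetric two-group model with momentary releases. Extending them to back-off periods of positive length, or to general interference graphs, remains open.
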